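# ZOOM: A Distribution Learning Algorithm That Is Accurate on Every Interval

Claude

*Autonomous unpublished manuscript*

## Abstract

Agnostic guarantees for piecewise-polynomial density estimation bound the error over the whole line. They say little about a rare region, or about a well-modeled region when the model fails elsewhere. We present ZOOM, which outputs one density that satisfies such a guarantee on every interval simultaneously. On each interval, its $\ell_1$ error is at most $2+\gamma$ times that of any piecewise polynomial chosen for that interval alone, plus a statistical term. A piece of degree $d$ holding a fraction $q$ of the samples costs $O(\sqrt{(d+1)q/(\gamma n)})$, with no logarithmic factor and no restriction on $d$. One further term, paid once per interval, accounts for simultaneity. For fixed $\gamma$ and confidence, both terms have optimal order. ZOOM runs in $O(n\log^2n)$ time and needs neither the pieces nor their degrees.

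## 1 Introduction

### 1.1 Background

An arbitrary density $f$ on $\mathbb R$ cannot be learned in $\ell_1$ distance from finitely many samples. One therefore asks an estimator to compete with the best approximation of $f$ in a rich class, such as the class $\mathcal P_{t,d}$ of $t$-piece, degree-$d$ polynomials. Write $\mathcal P_d$ for the polynomials of degree at most $d$, and let $v(I)=\int_Iv$ and $\|v\|_I=\int_I|v|$.

The SURF algorithm of Hao, Jain, Orlitsky and Ravindrakumar [1] competes with all partitions at once. For a given $d\le8$ and $a>2$, with probability at least $1-\delta$,

$$\|\hat f_{\rm SURF}-f\|_1\le\min_{\mathcal I}\sum_{I\in\mathcal I}\left(\frac{c_d\,a}{a-2}\inf_{h\in\mathcal P_d}\|h-f\|_I+O(a)\sqrt{\frac{(d+1)q_I\log(n/\delta)}n}\right).\tag{1}$$

Here $\mathcal I$ ranges over partitions with endpoints at samples, $q_I$ is the fraction of samples in $I$, and $c_d$ grows from $2$ at $d=0$ to nearly $3$ at $d=8$. The bound charges each piece according to its probability, which suggests two questions.

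- **Q1.** The right side of (1) is a sum of local terms. Can the left side be localized too? For an interval of probability below $n^{-1/2}$, the bound does not even exclude estimating $f$ by zero there. It also lets misspecification in one region spoil another. Rerunning the algorithm on each interval of interest would give mutually inconsistent estimates.
- **Q2.** Can every piece have its own, arbitrary degree, and pay only its parametric rate, without the logarithm?

ZOOM answers both positively. Section 2 introduces the intervals and the concentration event. Section 3 fits a polynomial to one interval, and Section 4 combines the fits. Section 5 compares guarantees. The proofs are in the appendices.

### 1.2 Relation to Prior Work

Acharya, Diakonikolas, Li and Schmidt [2] learn $\mathcal P_{t,d}$ with a constant factor and rate $\sqrt{t(d+1)/n}$, in time near-linear in $n$ and polynomial in $d$. The closest successor of SURF is TURF [3], which attains factor $2+\gamma$ and rate $\sqrt{t(d+1)/(\gamma^3n)}$. No factor below $2$ is possible [3, 4]. For finite classes, factor exactly $2$ is attainable [5], and was recently obtained with optimal sample size [6, 7].

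Degrees that vary between pieces were studied in Hellinger distance by Willett and Nowak [8] and in $\ell_2$ by Akakpo [9]. Compton and Li [10] give near-linear-time Hellinger estimators with logarithmic factors in the rate. All these oracle inequalities concern the error over the whole domain. Competing on every interval is analogous to strong adaptivity in online learning [11].

We use several known ideas. The binary hierarchy of sample blocks is from SURF, and correcting a polynomial estimate by a step function is from TURF. Factor $2$ is approached as in [5], by making the estimate nearly as close to each competitor as $f$ is. Degrees are chosen by Lepski's rule [12], and the scale-dependent noise levels follow Dümbgen and Spokoiny [13]. Our last routine is related to the taut string [14] and to leaf-to-root proximal methods [15].

### 1.3 Main Results

We use $n+1$ samples, where $n\ge2$ is a power of $2$. For an interval $I$ containing $n_I$ samples, let $q_I=(n_I+1)/n$. Define

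$$L(q)=\log\frac8{q\delta},\qquad \nu(q)=\sqrt{\frac{qL(q)}n}+\frac{L(q)}n.$$

The letter $C$ and the symbols $\lesssim$ and $O(\cdot)$ refer to absolute constants. Arithmetic, comparisons and elementary functions take unit time.

**Theorem 1.** *Given $n+1$ samples from any density $f$ and parameters $\gamma,\delta\in(0,1]$, ZOOM takes $O(n\log^2n)$ time and outputs a density $\hat f$, a histogram with $O(n)$ bins. With probability at least $1-\delta$, every interval $K\subseteq\mathbb R$ satisfies*

$$\|\hat f-f\|_K\le\inf_{\mathcal I,(d_I)}\sum_{I\in\mathcal I}\left((2+\gamma)\inf_{h\in\mathcal P_{d_I}}\|h-f\|_I+C\sqrt{\frac{(d_I+1)q_I}{\gamma n}}\right)+C\nu(q_K).$$

*The infimum is over all finite interval partitions $\mathcal I$ of $K$ and all degrees $d_I\ge0$.*

The single case $K=\mathbb R$, with $\gamma=\min\{1,4/a\}$, already implies (1) up to the constant in the statistical term. It also lowers $c_d$ to $2$, removes the $\log n$, and frees the degrees.

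The other intervals yield guarantees for conditional distributions. Let $f_K=f1_K/f(K)$, and define $\hat f_K$ likewise, as an arbitrary density if $\hat f(K)=0$.

**Corollary 2.** *With probability at least $1-\delta$, for every interval $K$ with $n_K\ge1$ and $f(K)>0$, and all $t,d$,*

$$\|\hat f_K-f_K\|_1\le(2+\gamma)\inf_{h\in\mathcal P_{t,d}}\|h-f_K\|_K+C\sqrt{\frac{t(d+1)/\gamma+\log\frac{8n}{n_K\delta}}{n_K}}.$$

Neither statistical term of Theorem 1 can be reduced in order.

**Theorem 3.** *The following hold for every estimator $\hat f$.*

*(a) Let $w_1\ge\dots\ge w_t$ sum to $1$, and let $nw_i\ge d_i+1$. There is a density $f$, which on $[i-1,i)$ is a polynomial of degree at most $d_i$ with mass in $[w_i/2,2w_i]$, such that*
$$\mathbb E\|\hat f-f\|_1\gtrsim\sqrt{d_1w_1/n}+\sum_{i\ge2}\sqrt{(d_i+1)w_i/n}.$$

*(b) Split $[0,1)$ into equal intervals $K_1,\dots,K_m$, where $m\ge16$ and $m\log m\le n$. There is a density $f$ on $[0,1)$, with values in $[\frac12,\frac32]$ and constant on each half of each $K_j$, such that with probability at least $1/2$,*
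$$\max_j\|\hat f-f\|_{K_j}\ge\tfrac18\sqrt{\log m/(mn)}.$$

## 2 Intervals and Partitions

Sort the samples as $X_{(0)}<\dots<X_{(n)}$ and let $\Omega=[X_{(0)},X_{(n)})$. The *cells* are the $n$ intervals $[X_{(i-1)},X_{(i)})$. They are the leaves of a complete binary tree whose *nodes* are unions of consecutive cells. A partition into nodes is *binary*. Subintervals of $\Omega$ are taken half-open.

Let $y$ be the histogram giving every cell mass $1/n$. For an interval $A$ and a family $\mathcal A$ of intervals, put

$$\sigma(A)=\sqrt{y(A)/n},\qquad W(\mathcal A)=\sum_{A\in\mathcal A}\sigma(A).$$

We call $W$ the *weight*. By Cauchy–Schwarz, splitting $A$ into $b$ parts gives weight at most $\sqrt b\,\sigma(A)$.

For an interval partition $\mathcal A$ of a node $I$, let $\mathcal A^*$ consist of the maximal nodes contained in a member of $\mathcal A$, together with the cells contained in no member. This is a binary partition of $I$.

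**Lemma 4.** *The maximal nodes inside an interval $A$ include at most two of each size and have weight at most $7\sigma(A)$. Moreover, $W(\mathcal A^*)\le9W(\mathcal A)$. For any binary partition $\Pi$ of $I$, the nodes in $I$ that strictly contain a member of $\Pi$ have weight at most $3W(\Pi)$.*

We measure a function $v$ on a node $I$ in two ways. Below, $\Pi$ ranges over binary partitions of $I$.

**Discrepancy.** Let $[v]_J=\|v\|_J$ if $J$ is a cell, and $[v]_J=|v(J)|$ otherwise. Define

$$D_I(v)=\max_\Pi\sum_{J\in\Pi}\big([v]_J-9\sigma(J)\big).$$

Then $D_I\ge-9\sigma(I)$ and $\sum_{J\in\Pi}D_J\le D_I$. Using $\Pi=\mathcal A^*$ gives

$$\sum_{A\in\mathcal A}|v(A)|\le D_I(v)+81W(\mathcal A).\tag{2}$$

**Step cost.** Define

$$S_I(v)=\min_{\Pi,s}\big(\|v-s\|_I+W(\Pi)\big),$$

where $s$ is constant on each member of $\Pi$ that is not a cell, and arbitrary on those that are cells. By Lemma 4, $S_I(v)\le\|v-s\|_I+9W(\mathcal A)$ for every step function $s$ on a partition $\mathcal A$. Taking common refinements and restrictions gives, for disjoint nodes $J\subseteq I$,

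$$S_I(v+v')\le S_I(v)+S_I(v'),\qquad\sum_JS_J(v)\le S_I(v)+\sum_J\sigma(J).\tag{3}$$

Both $D_I$ and $S_I$ are even in $v$ and $1$-Lipschitz in $\|\cdot\|_I$.

The sampling noise in $I$ is measured by $B_I=D_I(y-f)+9\sigma(I)$. If $I'$ and $I''$ are the children of $I$, the definitions give

$$[y-f]_I\le B_I,\qquad\sum_{J\in\Pi}B_J\le B_I+9W(\Pi),\qquad B_{I'}+B_{I''}\le B_I+4\sigma(I).\tag{4}$$

**Lemma 5.** *For an absolute constant $C_0\ge1$, let $\mu_I=C_0\nu(y(I))$. With probability at least $1-\delta$, every node has $B_I\le\mu_I$, and $f(\mathbb R\setminus\Omega)\le C_0L(1)/n$.*

Call this event $\mathcal Q$. The rest of the analysis of ZOOM is deterministic.

## 3 The Fitting Routine

Identify an interval affinely with $[-1,1]$. Its *Chebyshev partition* $\mathcal G_N$ has endpoints $\cos(j\pi/N)$, $0\le j\le N$.

**Lemma 6.** *Let $h$ be a polynomial of degree less than $k$ on $I$, and let $N,b,r\ge1$ be integers. Then*
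$$\sum_{A\in\mathcal G_N}|A|\sup_A|h|\lesssim e^{Ck/N}\|h\|_I.$$
*Also, $h$ is within $\ell_1$ distance $O((2b)^{-r}e^{Ck/N}\|h\|_I)$ of a function that is a polynomial of degree less than $r$ on each member of $\mathcal G_{Nb}$.*

Suppose a piecewise polynomial $h$ has degree less than $k_A\ge1$ on its piece $A$. Its *cost* is

$$\kappa(h)=\sum_A\sqrt{k_A}\,\sigma(A).$$

It is *tame* if $\|h\|_A\le3y(A)$ on every piece. A function $v$ on a node $I$ has *complexity* at most $\kappa$ if $\|v-h\|_I+\kappa(h)\le\kappa$ for some tame $h$.

ZOOM sets $\eta=c_0\gamma$ and $\alpha=\eta^{-3/2}$, where $c_0$ is a small absolute constant.

For $v$ on $[-1,1]$, let $\tilde v(\theta)=v(\cos\theta)\sin\theta$. Let $\Phi_k(\theta)=\sum_{|j|<k}(1-|j|/k)e^{ij\theta}$ be the Fejér kernel, which is nonnegative with mean $1$. Define the de la Vallée Poussin operator $V_k$ by the normalized convolution

$$\widetilde{V_kv}=(2\Phi_{2k}-\Phi_k)*\tilde v.$$

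This kernel has coefficient $1$ at frequencies up to $k$ and coefficient $0$ from $2k$ on. So $V_k$ fixes polynomials of degree less than $k$, outputs a polynomial of degree less than $2k$, and has $\ell_1$ operator norm at most $3$.

On a node $I$ with $m$ cells, call $k$ *admissible* if it is a power of $2$ with $1\le k\le m^{1/8}$. Let $N$ be the power of $2$ in $[2m^{3/4},4m^{3/4})$. The routine FIT has three steps.

1. Let $y^\flat$ have the same mass as $y$ on each member of $\mathcal G_N$, with $\widetilde{y^\flat}$ constant on each corresponding arc.
2. For each admissible $k$, average $V_ky^\flat$ over the members of $\mathcal G_N$ to obtain a step function $p_{I,k}$.
3. Let $\hat k_I$ be the least admissible $k$ with $\|p_{I,k}-p_{I,k'}\|_I\le\alpha\sqrt{k'}\sigma(I)$ for all admissible $k'>k$. Output $p_I=p_{I,\hat k_I}$.

**Lemma 7.** *The function $p_I$ has complexity $O(\hat k_I^{1/2}\sigma(I))$. For every admissible $k$ and every polynomial $h$ of degree less than $k$,*
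$$\|p_I-f\|_I+\alpha\hat k_I^{1/2}\sigma(I)\lesssim\|h-f\|_I+B_I+\alpha\sqrt k\,\sigma(I).$$

## 4 The Merge, Patch and Level Routines

MERGE builds a preliminary estimate for every node. PATCH combines these into one function $G$. On every node, $G$ differs from each competitor by nearly a sum of inexpensive step functions. LEVEL then learns this difference with factor exactly $2$.

The next lemma supplies the step functions. It applies even when one high-degree piece overlaps many low-degree pieces.

**Lemma 8.** *Let $g$ be a function on a node $M$, and let $g_J$ be functions on disjoint nodes $J\subseteq M$. Suppose the complexities of all these functions sum to at most $\kappa$. Let $\Delta=\sum_J\big(D_J(g-y)_++D_J(g_J-y)_+\big)$. Then*
$$\sum_J\|g-g_J\|_J\lesssim\Delta+\kappa,\qquad\sum_JS_J(g-g_J)\lesssim\eta(\Delta+\alpha\kappa).$$

### 4.1 The MERGE Routine

For every node $M$, a bottom-up recursion finds a binary partition $\Pi_M$ of $M$ that minimizes

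$$\sum_{I\in\Pi}\Big(D_I(p_I-y)+\alpha\hat k_I^{1/2}\sigma(I)\Big).\tag{5}$$

Let $P_M$ equal $p_I$ on each $I\in\Pi_M$, and let $\kappa_M=\sum_{I\in\Pi_M}\hat k_I^{1/2}\sigma(I)$. MERGE also computes

$$H_M=\max_{\mathcal J}\sum_{J\in\mathcal J}\big(D_J(P_M-y)-\mu_J\big),\qquad\omega_M=\eta(\alpha\kappa_M+H_M)+\mu_M,$$

where $\mathcal J$ ranges over possibly empty families of disjoint nodes in $M$.

**Lemma 9.** *(a) Under $\mathcal Q$, every tame $h$ on $M$ satisfies*
$$S_M(h-P_M)+\omega_M\lesssim\eta\|h-f\|_M+\eta^{-1/2}\kappa(h)+\mu_M.$$

*(b) There is an absolute constant $C_1\ge1$ such that any disjoint nodes $J\subseteq M$ satisfy*
$$\sum_JS_J(P_M-P_J)\le C_1\Big(\omega_M+\sum_J\omega_J\Big).$$

### 4.2 The PATCH Routine

PATCH marks the root and proceeds downward. For a node $J$, let $J^+$ be its nearest marked strict ancestor. PATCH marks $J$ if

$$S_J(P_{J^+}-P_J)>4C_1\omega_J.$$

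It outputs $G(x)=P_J(x)$, where $J$ is the smallest marked node containing $x$.

**Lemma 10.** *For every node $M$,*
$$\sum_{\text{marked }J\subsetneq M}\big(S_J(P_{J^+}-P_J)+\mu_J\big)\lesssim\omega_M.$$

### 4.3 The LEVEL Routine

LEVEL maintains a residual $v$ between a floor $\underline v$ and a ceiling $\overline v$. Initially $v=y-G$, $\underline v=-G$ and $\overline v=+\infty$. On a node $I$, the mass removable above a level $c$ and the room available below it are

$$R_I(c)=\int_I\big((v-c)_+-(\underline v-c)_+\big),\qquad F_I(c)=\int_I\big((c-v)_+-(c-\overline v)_+\big).$$

Both are continuous and monotone. The first vanishes for large $c$ and the second for small $c$. LEVEL visits the nodes from the leaves upward and applies two operations on each node $I$.

- **Transfer**, unless $I$ is a cell. Let $\tau=\max_c\min\{2\sigma(I),R_I(c),F_I(c)\}$. By continuity there are $a\le b$ with $F_I(a)=R_I(b)=\tau$. Where $v>b$, lower it to $\max\{\underline v,b\}$. Where $v<a$, raise it to $\min\{\overline v,a\}$.
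- **Cap.** If $\int_I(v-\underline v)>\mu_I$, find $b$ with $R_I(b)=\mu_I$ and raise the floor to $\max\{\underline v,\min\{v,b\}\}$. Lower the ceiling symmetrically. This replaces $R_I$ and $F_I$ by $\min\{R_I,\mu_I\}$ and $\min\{F_I,\mu_I\}$.

ZOOM outputs $\hat f=G+v$ on $\Omega$ and $0$ elsewhere. Transfers preserve mass and $v\ge-G$, so $\hat f$ is a density.

Transfers remove noise, and caps protect each node from its ancestors. If $v_I$ is the residual on $I$ just after $I$ is visited, then

$$v_I(I)=(y-G)(I),\qquad\|v-v_I\|_I\le2\mu_I\ \text{ at all later times}.\tag{6}$$

**Lemma 11.** *Assume $\mathcal Q$. Let $\mathcal H$ be a family of nodes inside a node $M$, possibly nested, with $M\in\mathcal H$. If $h=G+\sum_{J\in\mathcal H}w_J1_J$ on $M$, then*
$$\|\hat f-h\|_M\le\|f-h\|_M+C\sum_{J\in\mathcal H}\big(S_J(w_J)+\mu_J\big).$$

## 5 Comparison

The table lists the guarantees at constant confidence. The statistical terms omit the dependence on $\gamma$.

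| | SURF [1] | TURF [3] | ZOOM |
|---|---|---|---|
| Error measured on | $\mathbb R$ | $\mathbb R$ | every interval $K$ |
| Factor | $c_d+\gamma$ | $2+\gamma$ | $2+\gamma$ |
| Degree | given, at most $8$ | given | unknown, arbitrary per piece |
| Statistical term | $\sum_I\sqrt{\frac{(d+1)q_I\log n}n}$ | $\sqrt{\frac{t(d+1)}n}$, for given $t$ | $\sum_I\sqrt{\frac{(d_I+1)q_I}n}+\nu(q_K)$ |
| Time | $n\log^2n\cdot\mathrm{poly}(d)$ | $\tilde O(n)\,\mathrm{poly}(d)$ | $O(n\log^2n)$ |

The dependence on $\gamma$ is $\gamma^{-1/2}$, against $\gamma^{-3/2}$ in [3]. We do not obtain factor exactly $2$. Unlike [1], we have neither evaluated the absolute constants nor run experiments.

## Appendix A: Introduction

### A.1 Proof of Theorem 1

Assume $\mathcal Q$.

**Nodes.** Let $h$ be tame on a node $M$, and let $M^\circ$ be the smallest marked node containing $M$. Telescoping gives, on $M$,

$$h-G=(h-P_{M^\circ})+\sum_{\text{marked }J\subsetneq M}(P_{J^+}-P_J)1_J.$$

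Either $M^\circ=M$ or $M$ failed the marking test. So (3) gives $S_M(h-P_{M^\circ})\le S_M(h-P_M)+4C_1\omega_M$. Lemmas 9(a), 10 and 11 and the triangle inequality now yield

$$\|\hat f-f\|_M\le(2+C\eta)\|h-f\|_M+C\eta^{-1/2}\kappa(h)+C\mu_M.\tag{7}$$

The constant does not depend on $\eta$, so we may choose $c_0$ with $C\eta\le\gamma$.

If $h$ is not tame, replace it by $0$ on each piece $A$ with $\|h\|_A>3y(A)$. On such a piece, $f(A)\le\|h-f\|_A+2|(f-y)(A)|$. By (2), the total error grows by $O(\mu_M+\kappa(h))$. Hence (7) holds for every piecewise polynomial, with factor $2+\gamma$ and larger constants in the last two terms.

**Intervals.** Fix $K$ and let $\lambda=L(1/n)$. Then $\lambda=L(q_K)+\log(nq_K)\le n\nu(q_K)$. If $\lambda>n$, the claim is trivial.

Otherwise let $m_0$ be the least power of $2$ that is at least $\lambda$, and call the nodes with $m_0$ cells *blocks*. Every node $J$ at least this large has $\mu_J\lesssim\sqrt{y(J)L(y(J))/n}\le y(J)$. Also, by $\mathcal Q$ and (6),

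$$|f(J)-y(J)|\le\mu_J,\qquad|\hat f(J)-y(J)|\le2\mu_J.\tag{8}$$

So every block has mass $O(\lambda/n)$ under each of $y$, $f$ and $\hat f$. The same holds for $\mathbb R\setminus\Omega$.

The blocks contained in $K$ cover all of $K$ except a remainder inside two blocks and $\mathbb R\setminus\Omega$. The remainder contributes $O(\nu(q_K))$. Partition the union of these blocks into its maximal nodes $M$. There are at most two of each size, and $L(2^{-i}q)\le L(q)+i$, so $\sum_M\mu_M\lesssim\nu(q_K)$.

Apply (7) on each $M$ to the restriction of a competitor on $K$, and sum. For a piece $I$ of the competitor, the nodes $M\subseteq I$ have weight at most $7\sigma(I)$, and at most two other nodes $M$ meet $I$. Thus $I$ contributes cost at most $9\sqrt{d_I+1}\,\sigma(I)$. Since $I$ meets at most $n_I+1$ cells, $y(I)\le q_I$. This proves the bound.

**Time.** FIT on $m$ cells takes $O(m)$ time to find the grid masses. The sine coefficients, grid averages and comparisons take $O(m^{7/8})$.

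The Chebyshev partitions of all nodes together have $O(\sum_j(n/2^j)2^{3j/4})=O(n)$ endpoints. With the samples, they form one mesh of size $O(n)$ on which all later functions are step functions.

Let $s_J$ be the mesh size in a node $J$. The quantities $D_J$ and $H_J$ take $O(s_J)$ time by recursion on the subtree. The step cost $S_J$ takes $O(s_J\log n)$, using a linear-time weighted median at each subnode. LEVEL takes $O(s_J\log n)$ at $J$, by sorting the values of $\underline v,v,\overline v$. Finally, $\sum_Js_J=O(n\log n)$. ∎

### A.2 Proof of Corollary 2

Summing (8) over the decomposition above shows that $f(K)$ and $\hat f(K)$ are both within $O(\nu(q_K))$ of $q_K$. We may assume that $n_K\ge t$ and that $n_K\ge C'L(q_K)$ for a large constant $C'$, since otherwise the claimed bound exceeds $2$. Then $f(K)\ge q_K/2$, and

$$\|\hat f_K-f_K\|_1\le\frac{\|\hat f-f\|_K+|\hat f(K)-f(K)|}{f(K)}.$$

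Apply Theorem 1, noting that $\sum_I\sqrt{q_I}\le\sqrt{2tn_K/n}$ for $t$ pieces. ∎

### A.3 Proof of Theorem 3

**(a)** We use Assouad's lemma in the following form. Suppose densities $f_\epsilon$, indexed by sign vectors, satisfy $\|f_\epsilon-f_{\epsilon'}\|_1\ge\sum_{j:\epsilon_j\ne\epsilon'_j}a_j$. Suppose also that changing one sign gives $\chi^2$ divergence at most $1/(n+1)$. Then some $f_\epsilon$ has risk $\gtrsim\sum_ja_j$. Below, $c$ is a small constant.

First, start from the histogram with masses $w_i$ and move mass $\pm c\sqrt{w_{2j}/n}$ between pieces $2j-1$ and $2j$. This gives risk $\gtrsim\sum_{i\ge2}\sqrt{w_i/n}$.

Second, for $d\ge1$ we construct odd polynomials $\psi_1,\dots,\psi_b\in\mathcal P_d$ on $[-1,1]$, with $d\lesssim b\le d$, such that

$$\sum_j|\psi_j|\le1,\qquad\|\psi_j\|_1\lesssim\frac1b,\qquad\Big\|\sum_jz_j\psi_j\Big\|_1\gtrsim\frac1b\sum_j|z_j|\ \text{ for all real }z_j.$$

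If $d$ is below a large constant $d_0$, take $b=1$ and $\psi_1(x)=x$. Otherwise let $b=\lfloor d/d_0\rfloor$ and split $[\pi/4,\pi/2]$ into $b$ equal arcs. Let $\chi_j$ be the even periodic function equal to $1$ on the $j$th arc, $-1$ on its reflection about $\pi/2$, and $0$ elsewhere in $[0,\pi]$. Set $\psi_j(\cos\theta)=\Phi_{d+1}*\chi_j$.

Positivity of $\Phi_{d+1}$ gives the first two properties. Since $\Phi_{d+1}(\theta)\lesssim\min\{d,1/(d\theta^2)\}$, smoothing moves $\chi_j$ by $O(\log(2+d/b)/d)$ in $\ell_1$. For large $d_0$, this is less than half the norm of $\chi_j$ in the variable $x$. The $\chi_j$ have disjoint supports, so the third property follows.

On each piece with $d_i\ge1$, multiply the histogram by $1+c\sqrt{b_i/(nw_i)}\sum_j\epsilon_{ij}\psi_j$. Changing one sign gives divergence $O(c^2/n)$, so the risk is $\gtrsim\sum_i\sqrt{d_iw_i/n}$. The larger of the two lower bounds proves (a).

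**(b)** Let $a=\frac14\sqrt{m\log m/n}$. Let $f_j$ equal $1\pm a$ on the two halves of $K_j$ and $1$ elsewhere. The sample's KL divergence from the uniform case is at most $(n+1)a^2/m\le\frac18\log m$. By Fano's inequality, any guess of a uniformly random $j$ errs with probability at least $1-\frac18-\frac{\log2}{\log m}>\frac12$. Distinct $f_j$ are $a/m$ apart in the norm $\max_i\|\cdot\|_{K_i}$, so an error below $a/(2m)$ would identify $j$. ∎

## Appendix B: Intervals and Partitions

### B.1 Proof of Lemma 4

The parent of a maximal node in $A$ extends past an endpoint of $A$, so there are at most two such nodes of each size. Their weight is at most $2\sigma(A)/(1-2^{-1/2})\le7\sigma(A)$.

A cell $J$ contained in no member has $\sigma(J)\le\sum_A\sigma(A\cap J)$, and each $A$ meets at most two such cells. Hence $W(\mathcal A^*)\le9W(\mathcal A)$.

Finally, suppose the nodes strictly above $\Pi$ have weight $w$. Their children have weight $\sqrt2w\le w+W(\Pi)$, so $w\le3W(\Pi)$. ∎

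### B.2 Proof of Lemma 5

The $f$-masses of the left tail, the cells and the right tail are uniform spacings. We may write them as $E_0/T,\dots,E_{n+1}/T$, where the $E_i$ are independent standard exponentials with sum $T$. For a node $I$ with $m_I$ cells, let

$$\Xi_I=\max_\Pi\sum_{J\in\Pi}\Big(\Big|\sum_{i\in J}(E_i-1)\Big|-7\sqrt{m_J}\Big).$$

Write $\phi_m(\theta)=\mathbb Ee^{\theta\Xi_I}$ when $m_I=m$. We claim that

$$\phi_m(\theta)\le\tfrac14e^{\theta^2m}\qquad\text{for }\tfrac1{2\sqrt m}\le\theta\le\tfrac12.$$

For $|\theta|\le\frac12$ we have $\mathbb Ee^{\theta(E_i-1)}\le e^{\theta^2}$. So the partition $\{I\}$ contributes at most $2e^{\theta^2m-7/2}\le0.07e^{\theta^2m}$. This settles $m=1$. For $m\ge2$ it gives

$$\phi_m(\theta)\le0.07e^{\theta^2m}+\phi_{m/2}(\theta)^2.$$

Let $\theta'=1/\sqrt{2m}$. If $\theta\ge\theta'$, induction bounds the last term by $e^{\theta^2m}/16$. Otherwise, Jensen's inequality and induction bound it by

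$$\phi_{m/2}(\theta')^{2\theta/\theta'}\le(e^{1/4}/4)^{\sqrt2}\le0.16e^{1/4}\le0.16e^{\theta^2m}.$$

This proves the claim. For $u\ge1$, Markov's inequality with $\theta=\min\{\sqrt{u/m},\frac12\}$ now gives $\Pr[\Xi_I>2\sqrt{mu}+4u]\le e^{-u}$.

Fix $I$. With probability at least $1-4e^{-u}$, this bound holds for both $I$ and $\Omega$, and $E_0,E_{n+1}\le u$. Suppose $u$ is at most a small constant times $n$. Then $|T-n|\lesssim\sqrt{nu}$ and $T\ge n/2$.

Put $f^*=Tf/n$. On the $i$th cell, $\|y-f^*\|\le(2+|E_i-1|)/n$, so $D_I(y-f^*)\le\Xi_I/n$. Also,

$$\|f-f^*\|_I=f^*(I)\,|n/T-1|\lesssim\frac{m+u}n\sqrt{\frac un}.$$

Hence $B_I\lesssim(\sqrt{mu}+u)/n$ and $f(\mathbb R\setminus\Omega)\lesssim u/n$. For larger $u$, both bounds are trivial.

Take $u=\log(8/(y(I)^2\delta))\le2L(y(I))$. Since $\sum_Iy(I)^2\le2$, a union bound completes the proof. ∎

## Appendix C: The Fitting Routine

### C.1 Proof of Lemma 6

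Take $I=[-1,1]$. The function $e^{\pm ik\zeta}\tilde h(\zeta)$ is a polynomial in $e^{\pm i\zeta}$, and the circular means of a polynomial's modulus increase with the radius. Hence

$$\int_0^{2\pi}|\tilde h(\theta+i\tau)|\,d\theta\le2e^{k|\tau|}\|h\|_I.\tag{9}$$

Let $\ell=\pi/N$, $\theta_j=(j-\frac12)\ell$, $x_j=\cos\theta_j$, $s_j=\sin\theta_j\ge\ell/\pi$ and $\rho_j=\ell s_j$. By concavity, $\sin\theta\le2s_j$ on the $j$th arc. So the $j$th member of $\mathcal G_N$ lies within $\rho_j$ of $x_j$, and its parts in $\mathcal G_{Nb}$ have length at most $2\rho_j/b$.

Let $m_j$ be the maximum of $|h|$ on the complex disc $|z-x_j|\le3\rho_j$. The sub-mean-value inequality gives

$$m_j\lesssim\rho_j^{-2}\iint_{|z-x_j|\le4\rho_j}|h|.$$

Write a nonreal $z$ in this larger disc as $\cos\zeta$ with $0<\operatorname{Re}\zeta<\pi$. Then $|\sin\zeta|^2=|1-z^2|\lesssim s_j^2$. Also $|\zeta-\theta_j|\lesssim\ell$. To see this, integrate $|1-w^2|^{-1/2}$ along the segment from $x_j$ to $z$.

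- If $s_j\ge16\ell$, the segment stays at distance at least $s_j^2/4$ from $\pm1$. The integrand is at most $2/s_j$, so the integral is at most $8\ell$.
- Otherwise the segment has length $O(\ell^2)$. The integrand is at most $|1-w|^{-1/2}+|1+w|^{-1/2}$, so the integral is $O(\ell)$.

Changing variables, with Jacobian $|\sin\zeta|^2$, gives $\rho_jm_j\lesssim\ell^{-1}\iint|\tilde h|$. The integral is over the region $|\zeta-\theta_j|\le C\ell$, $0<\operatorname{Re}\zeta<\pi$. These regions have bounded overlap, so (9) yields

$$\sum_j\rho_jm_j\lesssim e^{Ck/N}\|h\|_I.$$

This implies the first claim. For the second, expand $h$ to $r$ Taylor terms at the midpoint of each member of $\mathcal G_{Nb}$. Cauchy's estimate at radius $2\rho_j$ bounds the pointwise error by $2m_j(2b)^{-r}$. Integrate and sum. ∎

### C.2 Proof of Lemma 7

Write $\sigma=\sigma(I)$. Admissibility gives $ky(I)/N\lesssim\sigma$.

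The polynomial $V_ky^\flat$ is tame. Lemma 6, applied to $\mathcal G_{2k}$ with $b=N/(2k)$ and $r=1$, puts it within $O(\sigma)$ of a step function on $\mathcal G_N$. Averaging at most doubles this error. This proves the complexity bound.

The kernel is even, so for any $v$ we have $\|V_kv\|_I=\int_I\psi v$, where

$$\psi(\cos\theta)=(2\Phi_{2k}-\Phi_k)*\operatorname{sign}\widetilde{V_kv}\qquad(0\le\theta\le\pi).$$

This is a trigonometric polynomial of degree less than $2k$, bounded by $3$. We use this twice.

- The sets $\{\psi>t\}$ and $\{\psi<-t\}$ consist of $O(k)$ intervals. Integrating (2) over $t\in[0,3]$ gives $\|V_k(y-f)\|_I\lesssim B_I+\sqrt k\sigma$.
- By Bernstein's inequality, $\psi$ varies by $O(k/N)$ on each member of $\mathcal G_N$. So $\|V_k(y^\flat-y)\|_I\lesssim\sigma$.

Let $e=\|h-f\|_I+B_I$. Since $V_{k'}h=h$ for $k'\ge k$, there is an absolute constant $C'$ with

$$\|p_{I,k'}-h\|_I\le C'(e+\sqrt{k'}\sigma)\qquad\text{for all admissible }k'\ge k.\tag{10}$$

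Choose $c_0$ so that $\alpha\ge\max\{18,4C'\}$.

If $\hat k_I\le k$, then $\|p_I-p_{I,k}\|_I\le\alpha\sqrt k\sigma$, and (10) gives the claim. Otherwise $\hat k_I/2\ge k$ failed its test against some $k'\ge\hat k_I$. Then (10) gives $\alpha\sqrt{k'}\sigma\le2C'(e+\sqrt{k'}\sigma)$, so $\alpha\hat k_I^{1/2}\sigma\le4C'e$. Apply (10) at $\hat k_I$ to finish. ∎

## Appendix D: The Merge, Patch and Level Routines

### D.1 Proof of Lemma 8

By the Lipschitz properties, we may assume that $g$ and all $g_J$ are tame piecewise polynomials. Let $u=g-g_J$ on each $J$.

**Step 1: monotone pieces.** Consider the nonempty intersections $A$ of a piece of $g$ with a piece of some $g_J$. Of these two pieces, call the one with smaller $y$-mass the *owner* $o(A)$, and the other the *partner*. Break ties arbitrarily.

A partner is never a proper subinterval of the owner, so each piece owns at most two intersections. The owners that share a partner $I$ have total mass at most $3y(I)$, because all but two of them lie in $I$.

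For a nonzero polynomial $p$, let $\operatorname{var}_p(x)$ count the sign changes in $(p(x),p'(x),p''(x),\dots)$, ignoring zeros. The Budan–Fourier theorem states that $p$ has at most $\operatorname{var}_p(a)-\operatorname{var}_p(b)$ zeros in $(a,b]$. In particular, $\operatorname{var}_p$ is nonincreasing. Set $\operatorname{var}_0=0$.

Let $p$ be the partner's polynomial, and let $z_A$ be the drop of $\operatorname{var}_p$ across $A$. For a fixed partner $I$, the drops sum to at most $k_I$.

Let $l=k_{o(A)}$. If $\deg p\ge l$, then $u^{(l)}=\pm p^{(l)}$ on $A$. Deleting the first $l$ terms of a sequence removes at most $l$ sign changes, so $p^{(l)}$ has at most $z_A+l$ zeros inside $A$. By Rolle's theorem, $u$ and $u'$ have at most $z_A+2l$ zeros there. If $\deg p<l$, then $u$ itself has degree less than $l$.

In both cases, $A$ splits into $O(l+z_A)$ intervals $U$ on which $u$ is monotone and has one sign. We may also require that each $U$ lie in one member of the owner's partition $\mathcal G_l$. Let $g_U$ be the owner's polynomial, and put

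$$Q_U=|U|\sup_U|g_U|+y(U).$$

Lemma 6 and tameness give $\sum_{U\subseteq A}Q_U\lesssim y(o(A))$. Applying Cauchy–Schwarz within each $A$, and then within each partner, gives

$$\sum_U\sigma(U)\le\sum_U\sqrt{Q_U/n}\lesssim\sum_A\Big(\sqrt{k_{o(A)}}+\sqrt{z_A}\Big)\sigma(o(A))\lesssim\kappa.\tag{11}$$

Define

$$e_U=\|u\|_U+\sup_{U'}|(y-g_U)(U')|,$$

where $U'$ ranges over subintervals of $U$. We have $\|u\|_U=|u(U)|$, and $U'$ cuts $U$ into at most three parts. So (2) and (11) give $\sum_Ue_U\lesssim\Delta+\kappa$. This proves the first claim.

Since $\eta\alpha=\eta^{-1/2}$, it remains to approximate $u$ by a step function with error $O(\eta\sum_Ue_U)$ and weight $O(\kappa/\sqrt\eta)$.

**Step 2: away from the peaks.** If $e_U=0$, use the constant $0$ on $U$. Otherwise let $j\ge0$ be the least integer with $2^{-j}Q_U\le e_U$. Measure distance from the end of $U$ where $|u|$ is largest. Split $U$ into *zones* $Z_i$, at distances between $2^{-i}|U|$ and $2^{1-i}|U|$ for $1\le i\le j$, and a remaining *tip* $T_U$.

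A subinterval of length $2^{-i}|U|$ has $y$-mass at most $2^{-i}Q_U+e_U$. Hence

$$y(Z_i)\le3\cdot2^{-i}Q_U,\qquad y(T_U)\le2e_U.$$

Monotonicity gives $|u|\le e_U/|Z_i|$ on $Z_i$. So $\lceil2^{i/2}/\eta\rceil$ equal steps on $Z_i$ give error at most $\eta2^{-i/2}e_U$ and weight $O(2^{-i/4}\sqrt{Q_U/(\eta n)})$. By (11), both sum to the required bounds.

**Step 3: the tips.** Let $T$ be the union of the tips. Consider a piece $I$ of $g$ or of some $g_J$ with $\tau_I=y(T\cap I)>0$, and let $b_I=\lceil y(I)/(\eta\tau_I)\rceil$. Lemma 6 approximates its polynomial by $k_Ib_I$ steps with error $O(y(I)/b_I)=O(\eta\tau_I)$.

On $T$, approximate $u$ by the difference of these step functions. The total error is $O(\eta y(T))=O(\eta\sum_Ue_U)$.

If $T_U$ contains $a$ and $a'$ breakpoints of its two approximations, it contributes weight at most $(1+\sqrt a+\sqrt{a'})\sigma(T_U)$. The first terms sum to $O(\kappa)$ by (11). By Cauchy–Schwarz, the terms belonging to a piece $I$ sum to at most

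$$\sqrt{k_Ib_I\tau_I/n}\le\sqrt{2k_I/\eta}\,\sigma(I).$$

The total weight is therefore $O(\kappa/\sqrt\eta)$. ∎

### D.2 Proof of Lemma 9

**(a)** Let $\Lambda=\|h-f\|_M+\alpha\kappa(h)+\mu_M$. We first construct a piecewise polynomial $h'$ on a binary partition, with admissible degree bounds, such that

$$\kappa(h')\lesssim\kappa(h),\qquad\|h'-f\|_M\lesssim\Lambda.\tag{12}$$

Consider a piece $A$ of $h$, with $k=k_A$ and $x=ny(A)/k$.

- If $x<2$, replace $h$ by $0$ on $A$ and set $r=1$. The change is at most $3y(A)\lesssim\sqrt k\sigma(A)$.
- Otherwise let $r=\min\{k,\lceil\log_2x\rceil\}$. If $r=k$, keep the piece. If $r<k$, apply Lemma 6 with $b=1$ and $N=\lceil C'k/r\rceil$ for a large constant $C'$. This gives $O(k/r)$ pieces of degree less than $r$, with error $O(2^{-r/2}y(A))=O(\sqrt k\sigma(A))$.

Let $\mathcal A$ be the resulting partition. On each member of $\mathcal A^*$ that lies in one piece and has at least $(2r)^8$ cells, keep the polynomial. The power of $2$ in $[r,2r)$ is admissible there. On all other members use $0$, with degree bound $1$. Lemma 4 gives $\kappa(h')\lesssim\kappa(h)$.

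Consider the nodes where this last step changes the function. Those that straddle pieces are cells, of total $y$-mass at most $W(\mathcal A^*)\lesssim\kappa(h)$. The others lie in original pieces $A$ with $x\ge2$, and within such an $A$ they have mass

$$O\Big(\frac kr\cdot\frac{r^8}n\Big)=O\Big(\frac{k\sqrt x}n\Big)=O(\sqrt k\,\sigma(A)).$$

By (4), all these nodes together have $f$-mass $O(\kappa(h)+\mu_M)$. This proves (12).

Since $D_I(p_I-y)\le\|p_I-f\|_I+B_I$, Lemma 7, (4) and (12) show that (5) is $O(\Lambda)$ at $\mathcal A^*$, and hence at $\Pi_M$. As $D_I\ge-9\sigma(I)$ and $\alpha\ge18$,

$$\sum_{I\in\Pi_M}D_I(p_I-y)_++\alpha\kappa_M\lesssim\Lambda.$$

Also, $\sum_{I\in\Pi_M}D_I(h-y)_+\le\|h-f\|_M+\mu_M+9\kappa_M\lesssim\Lambda$. The first claim of Lemma 8, for $h$ and the functions $p_I$, now gives $\|P_M-f\|_M\lesssim\Lambda$.

Under $\mathcal Q$, we have $D_J(P_M-y)-\mu_J\le\|P_M-f\|_J$. So $H_M\lesssim\Lambda$, and $\omega_M\lesssim\eta\Lambda+\mu_M$. The second claim of Lemma 8, for $h$ and $P_M$ on the single node $M$, gives $S_M(h-P_M)\lesssim\eta\Lambda$.

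**(b)** Apply Lemma 8 to $P_M$ and the $P_J$. Their total complexity is $O(\kappa_M+\sum_J\kappa_J)$. By the definition of $H$, we have $\Delta\le H_M+\sum_J(H_J+2\mu_J)$. ∎

### D.3 Proof of Lemma 10

For a marked $J$ other than the root, write $a_J=S_J(P_{J^+}-P_J)$. Then $a_J>4C_1\omega_J\ge\mu_J$, so it suffices to bound the sum of the $a_J$. Let $\sum'$ run over the maximal marked nodes strictly inside $M$.

Suppose $M$ is marked. Lemma 9(b) gives $\sum'a_J\le C_1\omega_M+\frac14\sum'a_J$. Hence

$${\sum}'a_J\le2C_1\omega_M,\qquad{\sum}'\omega_J\le\omega_M/2.$$

Iterating over generations, the $a_J$ of all marked nodes strictly inside $M$ sum to at most $4C_1\omega_M$.

Suppose $M$ is unmarked. Then $J^+=M^+$ for every term of $\sum'$. By (3), the failed test at $M$, and Lemma 9(b),

$${\sum}'a_J\le4C_1\omega_M+{\sum}'\sigma(J)+C_1\Big(\omega_M+{\sum}'\omega_J\Big)\le5C_1\omega_M+\tfrac12{\sum}'a_J.$$

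So $\sum'a_J\le10C_1\omega_M$. By the marked case, deeper generations add at most $4C_1\sum'\omega_J\le\sum'a_J$. ∎

### D.4 Proof of Lemma 11

Let $r=f-G$ be the true residual.

**Step 1: one transfer.** For every level $c$, a transfer on $J$ decreases $\|v-c\|_J$ by at least

$$2\min\{2\sigma(J),R_J(c),F_J(c)\},\tag{13}$$

evaluated before the transfer. Indeed, if $a\le c\le b$, the decrease is $2\tau$. If $c>b$, the mass above $c$ falls by $R_J(c)$ while the total mass is unchanged, so the decrease is $2R_J(c)$. The case $c<a$ is symmetric.

The transfer leaves unchanged both of the quantities

$$\begin{aligned}\|v-c\|_J-2R_J(c)&=2\int_J(\underline v-c)_+-\int_J(v-c),\\ \|v-c\|_J-2F_J(c)&=2\int_J(c-\overline v)_++\int_J(v-c).\end{aligned}\tag{14}$$

**Step 2: constants.** Let $\mathcal E$ be a family of disjoint nodes strictly inside a node $I$, and let $\Gamma=I\setminus\bigcup\mathcal E$. We show that for every $c$,

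$$\|v_I-c\|_\Gamma\le\|r-c\|_\Gamma+B_I+3\sum_{E\in\mathcal E}\mu_E.\tag{15}$$

Let $r^*$ equal $r$ on $\Gamma$ and $v_E$ on each $E\in\mathcal E$. For a node $J\subseteq I$ not strictly inside a member of $\mathcal E$, put

$$Y_J=\|v-c\|_J-\|r^*-c\|_J,\qquad Z_J=(y-f)(J),\qquad\beta_J=\sum_{E\in\mathcal E,\,E\subseteq J}\mu_E.$$

Note that $|Z_J|\le B_J\le\mu_J$. We prove by induction that, just after $J$ is visited,

$$Y_J\le\beta_J+B_J,\qquad Y_J-2R_J(c)\le\beta_J-Z_J,\qquad Y_J-2F_J(c)\le\beta_J+Z_J.\tag{16}$$

If $J\in\mathcal E$, then $Y_J=0$ and $\beta_J=\mu_J$, so (16) holds. For any other $J$, we first check (16) before the cap.

- Suppose $J$ is a cell. Then $v-r=y-f$ on $J$, so $Y_J\le B_J$. The other two inequalities follow from (14), because initially $\underline v\le r\le\overline v$.
- Suppose $J$ has children $J'$ and $J''$. Add their inequalities. The last two then hold for $J$, and by (14) they survive the transfer. By (13) and (4), after the transfer,
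$$Y_J\le\beta_J+\max\{B_{J'}+B_{J''}-4\sigma(J),\,|Z_J|\}\le\beta_J+B_J.$$

The cap may lower $R_J(c)$ or $F_J(c)$ to $\mu_J$. This preserves (16), since $Y_J-2\mu_J\le\beta_J-B_J\le\beta_J-|Z_J|$. The induction is complete.

By (6), $\|v_I-c\|_E\ge\|v_E-c\|_E-2\mu_E$. Together with the first inequality of (16) for $J=I$, this gives (15).

**Step 3: general competitors.** For $J\in\mathcal H$, take a partition $\Sigma_J$ and a function $s_J$ that attain $S_J(w_J)$. Let $s=\sum_Js_J1_J$. Let $\mathcal T$ be the set of nodes that, for some $J\in\mathcal H$, lie in $J$ and strictly contain a member of $\Sigma_J$. By Lemma 4,

$$\|h-G-s\|_M+W(\mathcal T)\le3\sum_{J\in\mathcal H}S_J(w_J).\tag{17}$$

For a node $I\subseteq M$, let $X_I=\|v_I-s\|_I-\|r-s\|_I$. We prove by induction that

$$X_I\le B_I+8\sum_{J\in\mathcal T,\,J\subseteq I}\sigma(J)+6\sum_{J\in\mathcal H,\,J\subsetneq I}\mu_J.\tag{18}$$

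- If $I$ is a cell, then $X_I\le\|y-f\|_I\le B_I$.
- If $I\in\mathcal T$, its transfer changes $v$ by at most $4\sigma(I)$. So $X_I\le X_{I'}+X_{I''}+4\sigma(I)$, and (4) gives (18).
- Otherwise, $s_J$ is constant on $I$ for every $J\in\mathcal H$ containing $I$. Let $\mathcal E$ consist of the maximal members of $\mathcal H$ strictly inside $I$. Then $s$ is constant on $I\setminus\bigcup\mathcal E$. By (15) and (6), $X_I\le B_I+\sum_{E\in\mathcal E}(X_E+5\mu_E)$. Induction and $B_E\le\mu_E$ give (18).

Finally, (6) and the triangle inequality give

$$\|\hat f-h\|_M-\|f-h\|_M\le X_M+2\mu_M+2\|h-G-s\|_M.$$

Substituting (17) and (18) proves the lemma. ∎
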